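\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\J{\mathcal{J}}
\def\En{\mathcal{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Low-Degree Signal Detection and Efficient Screening in Solid Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse additive models, an optimal test is computed cheaply from $\chi^2$ statistics on blocks of coefficients. We study what can be computed when the parameter space of a $d$-dimensional Gaussian sequence model with noise level $n^{-1/2}$ is only assumed to be solid, that is, closed under shrinking coordinates and changing their signs. Let $\varepsilon_D$ be the radius at which polynomials of degree $D$ detect the signal. We construct an algorithm which, with $d^{O(D)}$ operations and a precomputed table depending on the class, lists $O(n^2\varepsilon_D^4)$ coordinates that miss only $O(\varepsilon_D^2)$ of the signal's energy, both in expectation. The constants are universal. Hence the norm of a signal and the distance between two signals can be estimated at the low-degree detection rate, at a cost comparable to that of evaluating a polynomial of degree $D$. We also show that, for polylogarithmic $D$, a scan of $d^{O(D)}$ block $\chi^2$ statistics attains $\varepsilon_D$ up to logarithmic factors. For exchangeable interaction models of fixed order the blocks are explicit and the algorithms run in polynomial time. Once interactions are present, the low-degree rate can be polynomially slower than the minimax rate. Our computational lower bounds concern polynomials, not arbitrary algorithms.
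\end{abstract}

\section{Introduction}

Structural assumptions make high dimensional nonparametric problems statistically tractable, but exploiting them often requires a search over exponentially many configurations. Signal detection in the sparse additive model needs no such search. There, one observes $f(x)=\sum_{j\in S}f_j(x_j)$, $x\in[0,1]^p$, in Gaussian white noise of level $n^{-1/2}$. The set $S$ has at most $s$ elements, and each $f_j$ is centered and lies in the unit ball of a reproducing kernel Hilbert space with eigenvalues $1=\mu_1\ge\mu_2\ge\cdots$. Put $L=\log(1+p/s^2)$ and let $\nu$ be the least positive integer with $\mu_\nu\le\sqrt{\nu L}/n$. Building on \cite{IL,GI}, Kotekal and Gao \cite{KG} proved that for $L\le n/2$ the minimax separation rate satisfies
\begin{equation}\label{rate:KG}
(\varepsilon^*)^2\asymp
\begin{cases}
s\big(L+\sqrt{\nu L}\big)/n &\text{if } s<\sqrt p,\\
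\sqrt{p\nu}/n &\text{if } s\ge\sqrt p.
\end{cases}
\end{equation}
Their test combines $\chi^2$ statistics computed on $p$ blocks of coefficients. They ask about multiple kernels, soft sparsity, the features shared by group sparse problems, and the estimation of $\|f\|_2$ and $\|f\|_2^2$.

After expansion in a basis and truncation, the white noise versions of these problems take the form
\begin{equation}\label{model}
X=\theta+n^{-1/2}Z,\qquad Z\sim N(0,I_d),\qquad \theta\in\Theta,
\end{equation}
where $\Theta$ is solid. So do models with interactions, hierarchical sparsity or overlapping groups. In this generality optimal tests may be out of computational reach, and two questions arise. Do block $\chi^2$ statistics remain the right tool among efficient procedures? Does an efficient test lead to an efficient estimator of the norm? The second question is delicate because a test need only notice some part of the signal, whereas an estimator must account for nearly all of it.

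Without computational constraints, these problems are understood for many particular geometries. Detection over ellipsoids and $\ell_q$ bodies is treated in \cite{Baraud}. For quadratically convex orthosymmetric sets the rate is determined by Kolmogorov widths \cite{Neykov}, and computable approximations of such widths are used in \cite{LN}. Jia and Polyanskiy \cite{JP} compare the sample complexities of testing and of estimating $\theta$ over convex orthosymmetric sets. The quadratic functional has been studied over quadratically convex sets \cite{DN}, Besov balls \cite{CL} and sparse vectors \cite{CCT}. Robins and van der Vaart \cite{RV} build confidence balls from estimates of a distance on a fixed set of coordinates. In \cite{CL,CCT}, tests are derived from estimators. We go in the opposite direction.

Computational limits are commonly studied by restricting attention to polynomials of low degree \cite{Hopkins,KWB}. Polylogarithmic degree reproduces the best known polynomial time thresholds in many problems, though not in all \cite{HW}. For a planted submatrix, there is evidence that efficient detection needs a stronger signal than optimal detection \cite{MW}, and that efficient recovery can need a stronger signal still \cite{SW}. To our knowledge, no earlier result converts low-degree detection into efficient estimation of the norm over a general family of parameter spaces.

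We make three contributions. First, for every solid $\Theta$ and every even degree $D$, we give a screening algorithm which works at the low-degree detection radius $\varepsilon_D$ (Theorem \ref{thm:screen}). Given a table that depends on $\Theta$ but not on the data, it uses $d^{O(D)}$ operations. It returns a list of coordinates which captures all but $O(\varepsilon_D^2)$ of the energy and is short enough for a plain $\chi^2$ statistic to be accurate on it. Estimators of the norm, the quadratic functional and the distance between two signals follow (Corollary \ref{cor:est}). No logarithmic factor is lost, and no convexity or permutation symmetry is assumed.

Second, we describe $\varepsilon_D$ geometrically, through the largest energy a signal can have while remaining small on every block of a fixed family (Theorem \ref{thm:blocks}). It follows that, over a solid class, no polynomial of polylogarithmic degree improves on the best quasi-polynomial size scan of block $\chi^2$ statistics by more than logarithmic factors. Conversely, every family of blocks yields a screening algorithm whose cost is polynomial in $d$ and the number of blocks (Theorem \ref{thm:fast}).

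Third, for exchangeable interaction models of fixed order we identify a family of polynomial size which is optimal up to logarithmic factors (Proposition \ref{prop:stars}). In the additive case the low-degree rate agrees with (\ref{rate:KG}). With interactions it can exceed the minimax rate by a power of the sparsity.

\subsection{Notation}
We write $[d]=\{1,\dots,d\}$ and use $\|\cdot\|$ for the Euclidean norm. The energy of $\theta$ is $\|\theta\|^2$. The vector $\theta_A$ agrees with $\theta$ on $A$ and vanishes elsewhere, and $e_i$ is the $i$th standard basis vector. Products, powers and inequalities of vectors are coordinatewise. For a multi-index $J=(j_1,\dots,j_d)$, put $|J|=\sum_i j_i$ and $z^J=\prod_i z_i^{j_i}$. The letter $C$ and the symbols $\lesssim$, $\asymp$ involve universal constants, unless a subscript indicates a dependence.

An operation is an arithmetic operation or comparison on real numbers, an evaluation of a square root, exponential, logarithm or the normal distribution function, or a draw of a uniform or normal variable.

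\subsection{Setup}
\subsubsection{Parameter space}
A set $\Theta\subset\R^d$ is \emph{solid} if $\theta\in\Theta$ and $|\theta'_i|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. Throughout, $d\ge2$, the noise level is known, and $\Theta$ is solid and contains a vector of norm $n^{-1/2}$. The last condition only excludes classes in which nothing can be detected reliably. We do not assume that $\Theta$ is bounded.

\subsubsection{Problem}
Let $D=2k$ be a positive even integer.
\begin{definition}\label{def:radius}
The \emph{degree $D$ separation radius} $\varepsilon_D$ is the infimum of those $\varepsilon>0$ for which some polynomial $f$ of degree at most $D$ satisfies
\[
E_0f(X)=0,\qquad E_0f(X)^2\le1,\qquad E_\theta f(X)\ge1\ \text{ for all }\theta\in\Theta\text{ with }\|\theta\|\ge\varepsilon .
\]
\end{definition}
This is the worst case form of the usual low-degree criterion \cite{KWB}. It is a weak requirement, since the fluctuations of $f$ under the alternative are not controlled. The Cauchy--Schwarz inequality gives $(E_\theta f)^2\le e^{n\|\theta\|^2}-1$. Together with the global $\chi^2$ statistic, this shows
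\begin{equation}\label{eq:range}
\log 2\le n\varepsilon_D^2\le\sqrt{2d}.
\end{equation}
Our aim is to determine $\varepsilon_D$ and to find what else can be computed at this accuracy.

\section{Low-degree rates}

\subsection{A first attempt}
Suppose a test could be made to point to the coordinates responsible for its rejection. One could then delete those coordinates, test again, and stop at the first acceptance. By solidity the remaining signal stays in $\Theta$, so it ought to be small at the end.

There are two difficulties. Each round may remove a tiny fraction of the energy, so fresh data for every round would cost a polynomial factor in $n$. If the data are reused, the remaining signal depends on the noise, and Definition \ref{def:radius} says nothing about such signals. Moreover, a small but conspicuous part of the signal may lead the test to point to many empty coordinates. We address both difficulties by evaluating the polynomial one coordinate at a time, through a nonlinear recursion in which signal contributions cannot cancel.

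\subsection{Preliminaries}
For $1\le|J|\le k$, define
\[
\phi_J(y)=\prod_{i=1}^d\frac{y_i^{2j_i}}{\sqrt{(2j_i)!}},
\]
and let $\phi(y)$ be the vector of these numbers. For a scalar $t$, this means $\phi(t)=(t^{2j}/\sqrt{(2j)!})_{j=1}^k$, so that $\|\phi(t)\|^2\le\cosh(t^2)-1$.

\begin{definition}
A \emph{$\rho$-certificate} is a finite family of convex polynomials $P_a=\sum_{1\le|J|\le k}M_a(J)\phi_J$ such that $M_a(J)\ge0$, $\sum_{a,J}M_a(J)^2\le1$, and
\[
\max_aP_a(y)>1\quad\text{whenever } y\in\sqrt n\,\Theta\text{ and }\|y\|^2>\rho .
\]
\end{definition}

\begin{lemma}\label{lem:cert}
Let $\rho>0$. Suppose a polynomial $f$ of degree at most $D$ has $E_0f=0$, $E_0f^2\le1$, and $E_\theta f\ge1$ for all $\theta\in\Theta$ with $n\|\theta\|^2=\rho$. Then there is a $\rho$-certificate consisting of one polynomial, and $n\varepsilon_D^2\le\rho$.
\end{lemma}
In particular, a certificate exists for $\rho=2n\varepsilon_D^2$, which exceeds one by (\ref{eq:range}). Its coefficients are the normalized moments of a least favorable prior.

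\subsection{Lower bound}
\begin{proposition}\label{prop:lower}
Every polynomial $f$ of degree at most $D$ satisfies
\[
\sup_{\theta\in\Theta,\ \|\theta\|\le\varepsilon_D}E_\theta\big(f(X)-\|\theta\|^2\big)^2\ge\frac{\varepsilon_D^4}{144}.
\]
\end{proposition}
This is the familiar passage from an estimator to a test. The work lies in the converse.

\subsection{Upper bound}
\begin{theorem}\label{thm:screen}
There is a randomized algorithm with the following properties. Its input consists of $X$ and a table of at most $(d+1)^{D/2}$ real numbers depending only on $(\Theta,n,D)$. It uses $O(D(d+1)^{D/2+3})$ operations in expectation and returns a set $A\subset[d]$ such that, for every $\theta\in\Theta$,
\[
E_\theta|A|\lesssim n^2\varepsilon_D^4,\qquad E_\theta\|\theta_{A^c}\|^2\lesssim\varepsilon_D^2 .
\]
\end{theorem}
The two bounds are balanced, since a $\chi^2$ statistic on $n^2\varepsilon_D^4$ coordinates has null fluctuations of order $\varepsilon_D^2$. The list may be much longer than the support of $\theta$, so there is no conflict with the gaps between detection and recovery in \cite{SW}. We make no claim about the cost of computing the table. Section \ref{sec:blocks} gives a version which needs none.

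\begin{corollary}\label{cor:est}
Let $\theta_0\in\R^d$. With the same table and the same order of operations, one can compute estimators $\widehat Q$ and $\widehat R$ such that, for every $\theta\in\Theta$,
\[
E_\theta\big(\widehat Q-\|\theta\|^2\big)^2\lesssim\varepsilon_D^4+\frac{\|\theta\|^2}{n},\qquad
E_\theta\big(\widehat R-\|\theta-\theta_0\|\big)^2\lesssim\varepsilon_D^2 .
\]
The second bound is also attainable when $\theta_0\in\Theta$ is unknown and is observed through an independent copy of (\ref{model}).
\end{corollary}
By Chebyshev's inequality, goodness-of-fit testing, two-sample testing and testing the hypothesis $\|\theta-\theta_0\|\le t$ are therefore all possible at separation $C_\eta\varepsilon_D$, with error at most $\eta$. The algorithm has two layers, which we now describe.

\subsubsection{A single pass}\label{sec:pass}
Fix a $\rho$-certificate with $\rho\ge1$, and let $\tau=c_0/\rho$ for a small universal constant $c_0\le1$. A pass reads $U\sim N(y,I_d)$, where $y\in\sqrt n\,\Theta$, in any prescribed order. We label that order $1,\dots,d$.

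Put $\widetilde M(a,J)=4^{-|J|}M_a(J)$. Let $\J_i$ be the set of multi-indices with $|J|\le k$ that vanish on $[i]$, including $J=0$. The state after step $i$ is an array $G_i(a,J)$, $J\in\J_i$, and $G_0=0$. Step $i$ is as follows.
\begin{enumerate}[label=(\roman*)]
\item For $J\in\J_i$, let $b_i(a,J)\in\R^k$ have $j$th entry $\widetilde M(a,J+je_i)+G_{i-1}(a,J+je_i)$, taken to be zero if $|J|+j>k$. Put
\[
h_i^2=\sum_{a}\sum_{J\in\J_i}16^{|J|}\|b_i(a,J)\|^2,\qquad
x_i=\begin{cases}\sqrt{8\log(\tau/h_i)}&\text{if }h_i\le e^{-2}\tau,\\0&\text{otherwise,}\end{cases}
\]
with $x_i=\infty$ if $h_i=0$.
\item Flag coordinate $i$ if $|U_i|>x_i$.
\item Let $\psi_i(t)=\phi((t\wedge x_i)/2)$, let $\bar\psi_i$ be the mean of $\psi_i$ under the law of $|N(0,1)|$, and let $\xi_i=\psi_i(|U_i|)-\bar\psi_i$. For every $a$ and $J\in\J_i$, compute
\begin{equation}\label{eq:update}
G_i^+=\sqrt{G_{i-1}^2+4\|b_i\|^2}+\langle b_i,\xi_i\rangle .
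\end{equation}
\item If $\sum_a\sum_{J\in\J_i}16^{|J|}G_i^+(a,J)^2>1$, \emph{reset} the state to $G_i=0$. Otherwise put $G_i=G_i^+$.
\end{enumerate}
The number $h_i$ measures the influence of coordinate $i$ given the earlier ones, and influential coordinates receive low thresholds. The square root in (\ref{eq:update}) imitates the drift of the three-dimensional Bessel process, whose reciprocal is a supermartingale. It prevents the noise from erasing evidence that has already been collected.

\begin{proposition}\label{prop:pass}
For every $y\in\sqrt n\,\Theta$ and every order, the set $\C$ of flagged coordinates satisfies
\[
E|\C|\le C\rho\,(\rho+\|y\|^2),\qquad E\|y_{\C^c}\|^2\le\frac{\|y\|^2}{32}+C\rho .
\]
\end{proposition}

\subsubsection{Many passes}\label{sec:levels}
When $\|y\|^2$ is much larger than $\rho$, one pass flags too many coordinates and misses too much energy. We therefore attenuate each coordinate according to a level, which is adjusted by an up-and-down rule in the spirit of \cite{DM}. Coordinates at high levels use little data and can be updated often.

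Using independent Brownian bridges, generate from $X$ a $d$-dimensional Brownian motion $Y(t)$, $0\le t\le1$, with drift $\sqrt n\theta$ and $Y(1)=\sqrt nX$. Let
\[
A_0=\{i:\sqrt2\,|Y_i(1/2)|>1+\sqrt{2\log d}\},
\]
and replace the coordinates of $Y$ in $A_0$ by independent Brownian motions without drift. Only increments after time $1/2$ are used from now on.

Put $K=\lceil\log_2d\rceil$ and start with levels $\ell_i=0$. For $t=1,\dots,K$, epoch $t$ has $\delta_t=2^{t-K-7}$ and consists of $T_t$ rounds, where $T_t$ is uniform on $\{0,\dots,2^{K+3}-1\}$. A round is as follows.
\begin{enumerate}[label=(\roman*)]
\item Draw a cutoff $\Lambda\in\{0,\dots,K\}$ with $P\{\Lambda\le l\}=2^{l-K}$.
\item For each $i$ with $\ell_i\ge\Lambda$, let $U_i$ be the next unused increment of $Y_i$ of length $\delta_t4^{-\ell_i}$, scaled to unit variance. Run a pass in order of decreasing level, breaking ties by index, and stop when these coordinates have been read.
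\item Among these coordinates, raise the level of each flagged one by one and lower the level of each other one by one, staying within $\{0,\dots,K\}$.
\end{enumerate}
The output is $A=A_0\cup\{i:\ell_i\ge1\}$. The schedule, meaning all the $T_t$ and all the cutoffs, is drawn in advance. It is redrawn until the sum of $\delta_t4^{-\Lambda}$ over all rounds is at most $1/2$, so the data never run out.

\section{Block tests}\label{sec:blocks}

\subsection{Preliminaries}
A \emph{dictionary} $\B$ is a nonempty family of nonempty subsets of $[d]$, called blocks. A $\chi^2$ statistic on the block $B$ does not reliably notice energy below $\sqrt{|B|}/n$. This suggests the following quantity.
\begin{definition}
The \emph{width} $\omega(\B)$ of $\Theta$ with respect to $\B$ is given by
\[
\omega(\B)^2=\sup\Big\{\|\theta\|^2:\theta\in\Theta,\ \|\theta_B\|^2\le\sqrt{|B|}/n\text{ for all }B\in\B\Big\}.
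\]
Let $\omega_N$ be the least width of a dictionary with at most $N$ blocks.
\end{definition}
We always have $n\omega(\B)^2\ge1$. Applying the definition to $\theta/\sqrt\lambda$ shows that, for $\lambda\ge1$ and $\theta\in\Theta$,
\begin{equation}\label{eq:scale}
\|\theta\|^2>\lambda\,\omega(\B)^2\quad\Longrightarrow\quad n\|\theta_B\|^2>\lambda\sqrt{|B|}\ \text{ for some }B\in\B .
\end{equation}

\subsection{Lower and upper bounds}
\begin{theorem}\label{thm:blocks}
For every even $D\ge2$ and every $N\ge1$,
\[
\frac{\omega^2_{(d+1)^{D/2}}}{4\sqrt{\log(ed)}}\le\varepsilon_D^2\le2D\,N^{2/D}\,\omega_N^2 .
\]
\end{theorem}
Taking $N=e^D$ gives $\varepsilon_D^2\lesssim D\,\omega^2_{e^D}$. Thus polylogarithmic degrees and dictionaries of quasi-polynomial size reach the same radii, up to logarithmic factors. A dictionary can also be used directly.

\begin{theorem}\label{thm:fast}
Let $\B$ have $N$ blocks and let $\bar\omega\ge\omega(\B)$ be finite.
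\begin{enumerate}[label=(\roman*)]
\item Let $\eta\in(0,1)$ and $x=\log(2N/\eta)$. Consider the test which rejects when $n\|X_B\|^2>|B|+2\sqrt{|B|x}+2x$ for some $B\in\B$. The sum of its error probabilities is at most $\eta$ against all $\theta\in\Theta$ with $\|\theta\|^2\ge C_\eta\,\bar\omega^2\log(eN)$.
\item The statistical bounds of Theorem \ref{thm:screen} and Corollary \ref{cor:est} hold with $\bar\omega^2\log(eN)$ in place of $\varepsilon_D^2$, for an algorithm which needs only $\B$ and $\bar\omega$ in place of the table. It uses $O(Nd^2\log(d)\log^2(eN))$ operations in expectation.
\end{enumerate}
\end{theorem}
The test in (i) is the standard Bonferroni scan, used for disjoint blocks in \cite{IL}. Its near optimality among low-degree tests, for a suitable dictionary, is the content of the left inequality in Theorem \ref{thm:blocks}.

\subsection{Special cases}

\subsubsection{Sparse additive models}
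In the setting of (\ref{rate:KG}), retain the first $\nu$ coefficients of each component and let $B_1,\dots,B_p$ be the resulting blocks. The discarded energy is at most $s\mu_\nu\lesssim(\varepsilon^*)^2$. H\"older's inequality gives $\sum_j\|y_{B_j}\|^{2k}\ge s^{1-k}\|y\|^{2k}$ when at most $s$ blocks are nonzero. By Lemma \ref{lem:power}, the polynomial
\[
p^{-1/2}\big(2k(\nu+2k)\big)^{-k/2}\sum_{j=1}^p\|y_{B_j}\|^{2k}
\]
is therefore a $\rho$-certificate with $\rho=s\sqrt{2k(\nu+2k)}\,(p/s^2)^{1/(2k)}$, and $n\varepsilon_D^2\le\rho$. For $k=\lceil L\rceil$ we have $\rho/n\asymp(\varepsilon^*)^2$. Logarithmic degree thus attains the minimax rate. By Corollary \ref{cor:est}, $\|f\|_2$ can be estimated at the rate $\varepsilon^*$, which is optimal because an estimator yields a test.

\subsubsection{Exchangeable interaction models}
Fix an order $r\ge1$. Index the coordinates by pairs $(u,l)$, where $u$ is an $r$-element subset of $[p]$ and $l\in[m]$ is a frequency. Partition $[m]$ into $\beta$ bands, for instance dyadic ones, and write $\theta_{u,F}$ for the coefficients of the interaction $u$ in the band $F$. Call a solid class \emph{exchangeable} if membership depends only on the norms $\|\theta_{u,F}\|$ and is preserved by relabeling the $p$ variables. This allows hard or soft sparsity, bounds on the number of active variables, and bounds on the number of interactions per variable.

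The \emph{star dictionary} $\B_\star$ consists of the blocks $\{(u,l):u\supset T,\ l\in F\}$, where $|T|\le r$ and $F$ is a band. It has at most $\beta(p+1)^r$ blocks.

\begin{proposition}\label{prop:stars}
If $\Theta$ is exchangeable and $\log(\beta p)\le D\le p/r$, then
\[
\frac{\omega(\B_\star)^2}{\sqrt{\beta D^r}}\lesssim_r\varepsilon_D^2\lesssim_rD\,\omega(\B_\star)^2 .
\]
\end{proposition}
For polylogarithmic $\beta$ and $D$, the polynomial time procedures of Theorem \ref{thm:fast} therefore attain $\varepsilon_D$ up to logarithmic factors. For planted subgraphs, the role of stars and vertex degrees in low-degree detection was found in \cite{YZZ,EH}.

\subsubsection{Interactions among few variables}
Let $r\le s\le\sqrt p$ and $m\asymp n^2$, and take bands of sizes $1,2,4,\dots$. Suppose all nonzero interactions lie within an unknown set of $s$ variables, and each satisfies the Sobolev type constraint $\sum_F|F|^{2\alpha}\|\theta_{u,F}\|^2\le1$. In this example, constants depend on $r$ and $\alpha>0$.

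In the definition of $\omega(\B_\star)$, the blocks with $|T|=r$ force $\|\theta_{u,F}\|^2\le|F|^{-2\alpha}\wedge(\sqrt{|F|}/n)$. Summing over $u$ and $F$ gives the upper bound in
\[
\omega(\B_\star)^2\asymp s^r\,n^{-\frac{4\alpha}{4\alpha+1}} .
\]
For the lower bound, take a band with $|F|\asymp n^{2/(4\alpha+1)}$ and give every active interaction energy $c\sqrt{|F|}/n$ in it. Since $s^2\le p$, all star constraints hold for small $c$.

Now scan instead over all $\binom ps$ sets of variables, with a frequency cutoff $\nu$. By (\ref{eq:scan}) below, this detects energy of order $s^r\nu^{-2\alpha}+(\sqrt{s^{r+1}\nu\log p}+s\log p)/n$. Optimizing $\nu$ bounds the squared minimax rate by a multiple of
\[
s^r\left(\frac{n\,s^{(r-1)/2}}{\sqrt{\log p}}\right)^{-\frac{4\alpha}{4\alpha+1}}+\frac{s\log p}{n}.
\]
For polylogarithmic $D$ in the range of Proposition \ref{prop:stars}, $\varepsilon_D^2$ exceeds this by the factor $s^{2\alpha(r-1)/(4\alpha+1)}$, up to logarithms. The exponent vanishes only in the additive case $r=1$.

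\section{Discussion}

\subsection{Relaxing solidity}
Neither half of the definition of solidity can be dropped. The class $\{\theta:|\theta_1|\ge\|\theta\|/2\}$ is invariant under sign changes and has $n\varepsilon_2^2\lesssim1$. However, if $\theta_1=d^{1/4}/\sqrt n$, one cannot reliably tell whether the other coordinates vanish or equal $\pm d^{-1/4}/\sqrt n$ with random signs. The cube $[0,\gamma]^d$ with $\gamma=d^{-1/4}/\sqrt n$ is closed under shrinkage, and the sum of the coordinates shows that $n\varepsilon_2^2\le d^{1/4}$. However, its center cannot be reliably distinguished from a random vertex. In both examples, for large $d$, the squared error in estimating the norm is at least of order $\sqrt d/n$.

\subsection{Future directions}
Theorem \ref{thm:screen} starts from a polynomial test. We do not know whether an arbitrary efficient test over a solid class can be converted into an efficient screening rule. It would also be valuable to support the lower bound of Proposition \ref{prop:stars} by a reduction valid for all exchangeable classes. Finally, our proofs use the independence of the coordinates, so regression with a random design requires further ideas. The universal constants have not been optimized and are large.

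\section{Proofs}
Replacing $\Theta$ by $\sqrt n\,\Theta$, we assume $n=1$. If $f=\sum_J\hat f_JH_J$ is expanded in orthonormal Hermite polynomials, then $E_\theta f=\sum_J\hat f_J\,\theta^J/\sqrt{\prod_ij_i!}$. We use two consequences.
\begin{enumerate}[label=(H\arabic*)]
\item Every function $\langle M,\phi(\theta)\rangle$ equals $E_\theta f$ for a polynomial $f$ of degree at most $D$ with $E_0f=0$ and $E_0f^2=\|M\|^2$.
\item If $f$ has degree at most $D$, $E_0f=0$ and $E_0f^2\le1$, then the average of $E_\theta f$ over all sign changes of $\theta$ equals $\langle M,\phi(\theta)\rangle$ for a fixed $M$ with $\|M\|\le1$.
\end{enumerate}

\subsection{Low-degree upper bounds}

\subsubsection{Certificates}
\begin{proof}[Proof of Lemma \ref{lem:cert}]
If no $\theta\in\Theta$ has energy $\rho$, then none has larger energy, and the zero polynomial suffices. Otherwise, let $M^*$ be the point of least norm in the closed convex hull of $\{\phi(\theta):\theta\in\Theta,\ \|\theta\|^2=\rho\}$. Its entries are nonnegative. By (H2) and the hypothesis, $\|M^*\|\ge1$.

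Put $P=\langle M^*,\phi\rangle/\|M^*\|$. By the minimality of $M^*$, we have $P(\theta)\ge\|M^*\|\ge1$ for $\theta\in\Theta$ with energy $\rho$. All monomials of $P$ have degree at least two, so $P(\theta)\ge\|\theta\|^2/\rho$ for $\theta\in\Theta$ with energy at least $\rho$. With independent random signs $\sigma_i$,
\begin{equation}\label{eq:kernel}
\langle\phi(\theta'),\phi(\theta)\rangle=\sum_{t=1}^k\frac1{(2t)!}E\Big(\sum_i\sigma_i\theta'_i\theta_i\Big)^{2t},
\end{equation}
which is convex in $\theta$. Hence $P$ is convex and is a $\rho$-certificate. Finally, (H1) gives $\varepsilon_D^2\le\rho$.
\end{proof}

\subsubsection{A single pass}
Write $E_{i-1}$ for expectation given $U_1,\dots,U_{i-1}$. These variables determine $G_{i-1}$, $b_i$, $h_i$ and $x_i$. For a standard normal $Z$ independent of them,
\begin{equation}\label{eq:null}
E_{i-1}\|\psi_i(|Z|)\|^2\le Ee^{Z^2/4}-1\le1 .
\end{equation}
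In particular, $\|\bar\psi_i\|\le1$. If $b_i\ge0$, then $\langle b_i,\xi_i\rangle\ge-\|b_i\|$. By induction, all entries of $G_i$ and $b_i$ are nonnegative.

\begin{lemma}\label{lem:reset}
$E(\text{number of resets})+3E\sum_ih_i^2\le1+2\tau\|y\|^2$.
\end{lemma}
\begin{proof}
We first note that $h_i\|\xi_i\|\le\tau$. This is trivial if $h_i=0$ or $x_i=0$. Otherwise, $\|\xi_i\|\le\|\phi(x_i/2)\|\le e^{x_i^2/8}=\tau/h_i$. Lemma \ref{lem:folded}(i) and (\ref{eq:null}) now give
\begin{equation}\label{eq:drift}
h_i\|E_{i-1}\xi_i\|\le\tau y_i^2/2,\qquad h_i^2E_{i-1}\|\xi_i\|^2\le h_i^2+\tau^2y_i^2/2 .
\end{equation}

Let $\En_i=\sum_a\sum_{J\in\J_i}16^{|J|}G_i(a,J)^2$, so that $\En_i\le1$, and define $\En_i^+$ from $G_i^+$ in the same way. Let $\En_{i-1}'$ be the part of $\En_{i-1}$ coming from $J\in\J_{i-1}\setminus\J_i$. Let $\kappa_i$ be the sum of $M_a(J)^2$ over all $a$ and these $J$, so that $\sum_i\kappa_i\le1$. The definition of $b_i$ gives $h_i^2\le\frac2{16}(\kappa_i+\En'_{i-1})$. Therefore
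\[
S:=\sum_a\sum_{J\in\J_i}16^{|J|}\big(G_{i-1}^2+4\|b_i\|^2\big)=\En_{i-1}-\En'_{i-1}+4h_i^2\le\En_{i-1}+\kappa_i-4h_i^2\le2 .
\]
Squaring (\ref{eq:update}) and using the Cauchy--Schwarz inequality, (\ref{eq:drift}) and $\tau\le1$, we obtain
\[
E_{i-1}\En_i^+\le S+2\sqrt S\,h_i\|E_{i-1}\xi_i\|+h_i^2E_{i-1}\|\xi_i\|^2\le\En_{i-1}+\kappa_i-3h_i^2+2\tau y_i^2 .
\]
Since $\En_i\le\En_i^+-\one\{\text{reset at step }i\}$ and $\En_0=0$, summing over $i$ proves the lemma.
\end{proof}

Let $R_i$ be the function of $U_i$ given by Lemma \ref{lem:folded}(ii). Call $i$ \emph{open} if $x_i\ge4\vee(|y_i|/2)$, and put
\[
g_i=\one\{i\text{ is open and }1\le R_i\le2\}.
\]
Openness is determined before $U_i$ is read, and $P\{1\le R_i\le2\}>1/4$. Hence $P\{i\text{ is open}\}\le4Eg_i$. The next lemma is the key step. It bounds the energy that can pass through open coordinates without causing a reset, although the set of open coordinates depends on the noise.

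\begin{lemma}\label{lem:interval}
Let $I\subset[d]$ be an interval, let $\Omega_I$ be the event that no reset occurs at a step in $I$, and let $\pi_i=E(g_i\one_{\Omega_I})$. Then $\sum_{i\in I}\pi_i^4y_i^2\le256\rho$.
\end{lemma}
\begin{proof}
Write $\xi_i=\zeta_i+v_i$, where
\[
\zeta_i=\psi_i(R_i)-\bar\psi_i,\qquad v_i=\psi_i(|U_i|)-\psi_i(R_i)\ge0 .
\]
If $g_i=1$, Lemma \ref{lem:folded}(ii) gives $(|U_i|\wedge x_i)^2-R_i^2\ge y_i^2\wedge(3x_i^2/4)\ge y_i^2/16$. Since $t_1^j-t_2^j\ge(t_1-t_2)^j$ for $t_1\ge t_2\ge0$, we always have
\begin{equation}\label{eq:signal}
v_i\ge g_i\,\phi(y_i/8).
\end{equation}

Fix $a$ and omit it from the notation. For $J\in\J_i$, write $G=G_{i-1}(J)$, $b=b_i(J)$ and $\Gamma=\sqrt{G^2+4\|b\|^2}$. Define $W_i(J)=(\Gamma+\langle b,\zeta_i\rangle)/G$ if $G>0$, and $W_i(J)=1$ otherwise. Because $\langle b,\zeta_i\rangle\ge-\|b\|\ge-\Gamma/2$, we have $W_i(J)>0$ and
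\begin{equation}\label{eq:linear}
G_i^+(J)\ge W_i(J)\,G_{i-1}(J)+\langle b_i(J),v_i\rangle .
\end{equation}
We claim that $E_{i-1}W_i(J)^{-1}\le1$. Suppose $G>0$, and put $z=\langle b,\zeta_i\rangle/\Gamma$ and $\gamma=\|b\|^2/\Gamma^2$. Then $z\ge-1/2$, $E_{i-1}z=0$, and $E_{i-1}z^2\le\gamma$ by (\ref{eq:null}). Using $(1+z)^{-1}\le1-z+2z^2$, we find
\[
E_{i-1}W_i(J)^{-1}\le\sqrt{1-4\gamma}\,(1+2\gamma)\le1 .
\]

For $J\ne0$ supported in $I$, let $W(J)$ be the product of $W_i(J_{>i})$ over those $i\in I\setminus\supp J$ with $i>\min\supp J$. Here $J_{>i}$ is $J$ with its first $i$ entries set to zero. Successive conditioning gives $EW(J)^{-1}\le1$.

On $\Omega_I$ we have $G_i=G_i^+$ for all $i\in I$, so (\ref{eq:linear}) can be iterated through $I$. The coefficient $\widetilde M(J)$ enters at step $\min\supp J$. It is multiplied by the $j_i$th entry of $v_i$ at each $i\in\supp J$, and by $W_i(J_{>i})$ at each later step outside $\supp J$. All other terms are nonnegative. With $w=y_I/8$, (\ref{eq:signal}) thus gives
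\begin{equation}\label{eq:expand}
\one_{\Omega_I}\sum_J\widetilde M(J)\,\phi_J(w)\,g^J\,W(J)\le G_{\max I}(0)\le1,
\end{equation}
where the sum runs over $J\neq0$ supported in $I$.

Now $\sum_J\widetilde M(J)\phi_J(w)=P(w/2)$, and $P$ is convex. By Jensen's inequality, the Cauchy--Schwarz inequality and (\ref{eq:expand}),
\begin{align*}
P(\pi^2w/2)&\le E\,P\big(\one_{\Omega_I}g\,\pi w/2\big)=E\sum_J\widetilde M(J)\phi_J(w)\,\one_{\Omega_I}g^J\pi^{2J}\\
&\le\Big(E\sum_J\widetilde M(J)\phi_J(w)\one_{\Omega_I}g^JW(J)\Big)^{1/2}\Big(\sum_J\widetilde M(J)\phi_J(w)\pi^{4J}\,EW(J)^{-1}\Big)^{1/2}\\
&\le P(\pi^2w/2)^{1/2}.
\end{align*}
Thus $P_a(\pi^2w/2)\le1$ for every $a$. The vector $\pi^2w/2=\pi^2y_I/16$ is deterministic and lies in $\Theta$ by solidity. By the definition of a certificate, its energy is at most $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pass}]
\textbf{Size.} If $x_i>0$, Lemma \ref{lem:folded}(i) bounds the conditional probability of flagging $i$ by $e^{-x_i^2/2}+y_i^2/2\le h_i^2/\tau^2+y_i^2/2$. If $x_i=0$, then $1\le e^4h_i^2/\tau^2$. Lemma \ref{lem:reset} gives
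\[
E|\C|\le e^4\tau^{-2}(1+2\tau\|y\|^2)+\|y\|^2/2\lesssim\rho(\rho+\|y\|^2).
\]

\textbf{Missed energy.} If $i$ is not open, then either $x_i=0$, or $x_i\ge4$ and $|y_i|>2x_i$. In both cases $i$ is left unflagged with conditional probability at most $P\{N(0,1)>4\}<10^{-4}$.

A coordinate with $y_i^2>128\rho$ is never open. Indeed, $\sqrt{2\rho}\,e_i\in\Theta$, so for some $a$,
\[
1<P_a(\sqrt{2\rho}\,e_i)\le\|b_i(a,0)\|\,\|\phi(2\sqrt{2\rho})\|\le h_ie^{4\rho}.
\]
Hence $x_i^2\le32\rho<y_i^2/4$. Call the other coordinates small.

Let $C_1=1024\cdot10^{11}$. Partition $[d]$ greedily into at most $1+\|y\|^2/(C_1\rho)$ intervals, in each of which the small coordinates carry energy at most $2C_1\rho$. For a small coordinate $i$ in the interval $I$,
\[
P\{i\text{ is open}\}\le4\pi_i+4P(\Omega_I^c)\le4\cdot10^{-3}+4\cdot10^9\pi_i^4+4P(\Omega_I^c).
\]
The sum of $P(\Omega_I^c)$ over the intervals is at most the expected number of resets. Lemmas \ref{lem:reset} and \ref{lem:interval} therefore yield
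\[
E\|y_{\C^c}\|^2\le0.0041\,\|y\|^2+1024\cdot10^9\rho\Big(1+\frac{\|y\|^2}{C_1\rho}\Big)+8C_1\rho\,(1+2\tau\|y\|^2).
\]
With $c_0=1/(1600C_1)$, the coefficient of $\|y\|^2$ is $0.0241<1/32$.
\end{proof}

\subsubsection{Many passes}
\begin{proof}[Proof of Theorem \ref{thm:screen}]
We show that for any $\rho$-certificate with $\rho\ge1$, the algorithm of Section \ref{sec:levels} satisfies
\begin{equation}\label{eq:goal}
E|A|\lesssim\rho^2,\qquad E\|\theta_{A^c}\|^2\lesssim\rho .
\end{equation}
The algorithm makes $O(d\log d)$ passes. With the certificate of Lemma \ref{lem:cert} and $\rho=2\varepsilon_D^2$, each pass costs $O(dk(d+1)^k)$ operations; the entries of $\bar\psi_i$ are obtained recursively by integration by parts. The table consists of $\rho$ and the coefficients of the certificate. So (\ref{eq:goal}) proves the theorem.

\textbf{Initial thresholding.} Suppose $\theta$ has $N\ge1$ coordinates exceeding one in absolute value. The vector $y$ equal to $N^{-1/4}$ on those coordinates and zero elsewhere lies in $\Theta$. For every $a$,
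\[
P_a(y)^2\le\|\phi(y)\|^2\le\cosh(N^{-1/2})^N-1\le e^{1/2}-1<1 .
\]
Thus $\sqrt N=\|y\|^2\le\rho$. Each other coordinate enters $A_0$ with probability at most $1/d$, so $E|A_0|\le\rho^2+1$.

If $|\theta_i|\ge2\sqrt2(1+\sqrt{2\log d})$, then $P\{i\notin A_0\}\le e^{-\theta_i^2/16}$. Hence $\theta'=\theta_{A_0^c}\in\Theta$ satisfies $E\|\theta'\|^2\lesssim d\log d$. Put $\rho'=\rho+4^{-K}\|\theta'\|^2$, so that $E\rho'\lesssim\rho$. We now condition on $A_0$.

\textbf{The schedule.} We have $E4^{-\Lambda}\le\sum_l4^{-l}2^{l-K}\le2^{1-K}$. The expected sum of $\delta_t4^{-\Lambda}$ over all rounds is therefore at most $16\sum_t\delta_t\le1/4$, and a schedule is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the expectation of a nonnegative variable. We may thus analyze an unconditioned schedule, with $Y$ continued beyond time one.

\textbf{One round.} Fix an epoch with parameter $\delta$, and condition on the levels at the start of a round. Let $y_i=\sqrt\delta\,2^{-\ell_i}\theta_i'$, so that $y\in\Theta$. Let $q_i$ be the probability that a complete pass with mean $y$, in order of decreasing level, flags $i$. The decision at $i$ does not depend on later observations. So the round reads $i$ with probability $2^{\ell_i-K}$ and, given that it does, flags it with probability $q_i$. Define
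\[
V=\|y\|^2,\qquad H=|\{i:\ell_i\ge1\}|,\qquad \Phi=\delta\sum_i8^{-\ell_i}\theta_i'^2,\qquad\Psi=\sum_i(1-2^{-\ell_i}).
\]
Then $0\le\Phi\le V$ and $0\le\Psi\le H$. Writing $\Delta$ for the change during the round, Proposition \ref{prop:pass} gives
\begin{align*}
2^KE\Delta\Phi&=\sum_iy_i^2\Big(-\frac78q_i\one\{\ell_i<K\}+7(1-q_i)\one\{\ell_i>0\}\Big)\\
&\le-\frac78V+4^{-K}\|\theta'\|^2+8\sum_iy_i^2(1-q_i)\le-\frac V2+C\rho',\\
2^KE\Delta\Psi&\le\frac12\sum_iq_i-\sum_{i:\ell_i\ge1}(1-q_i)\le\frac32\sum_iq_i-H\le C\rho(\rho+V)-H .
\end{align*}

\textbf{The epochs.} Let $V_t$ and $H_t$ be the expectations of $V$ and $H$ at the end of epoch $t$, with $V_0=2^{-K-7}\|\theta'\|^2$ and $H_0=0$. As $T_t$ is uniform, $V_t$ and $H_t$ are averages over the starting states of $2^{K+3}$ consecutive rounds. We sum the two inequalities over these rounds. Since $\delta$ doubles between epochs, the initial expectations of $\Phi$ and $\Psi$ are at most $2V_{t-1}$ and $H_{t-1}$. Hence
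\[
V_t\le\tfrac12V_{t-1}+C\rho',\qquad H_t\le\tfrac18H_{t-1}+C\rho(\rho+V_t).
\]
It follows that $V_t\lesssim\rho'+2^{-K-t}\|\theta'\|^2$. Thus $V_K\lesssim\rho'$ and $H_K\lesssim\rho\sum_{t\le K}8^{t-K}(\rho+V_t)\lesssim\rho\rho'$. The energy of $\theta'$ at level zero has expectation at most $V_K/\delta_K=128V_K$. Taking expectations over $A_0$ proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
We follow the sample splitting construction of \cite{RV}, with a random list in place of a fixed one. Generate from $X$ three independent vectors $X^{(1)},X^{(2)},X^{(3)}$ with law $N(\theta,3I_d)$. Apply Theorem \ref{thm:screen} independently to $X^{(1)}/\sqrt3$ and $X^{(2)}/\sqrt3$, whose means lie in $\Theta$. Let $A=A_1\cup A_2$ be the union of the outputs. Then $E|A|\lesssim\varepsilon_D^4$ and
\[
E\|\theta_{A^c}\|^4=\sum_{i,j}\theta_i^2\theta_j^2\,P\{i,j\notin A_1\}^2\le\Big(\sum_i\theta_i^2P\{i\notin A_1\}\Big)^2\lesssim\varepsilon_D^4 .
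\]
Put
\[
T=\sum_{i\in A}\big((X_i^{(3)}-\theta_{0,i})^2-3\big)+\sum_{i\notin A}\theta_{0,i}^2 .
\]
Given $A$, this has mean $q=\|\theta_A-\theta_0\|^2$ and variance at most $18|A|+12q$. Taking $\theta_0=0$ and $\widehat Q=T$ proves the first bound.

Let $\widehat R=\sqrt{T\vee0}$. Then $(\widehat R-\sqrt q)^2$ is at most both $|T-q|$ and $(T-q)^2/q$. Use the former if $q\le1+\sqrt{|A|}$ and the latter otherwise. This gives $E(\widehat R-\sqrt q)^2\lesssim1+E\sqrt{|A|}\lesssim\varepsilon_D^2$. Since $\sqrt q$ differs from $\|\theta-\theta_0\|$ by at most $\|\theta_{A^c}\|$, the second bound follows.

If $\theta_0\in\Theta$ is unknown, let $A$ be the union of the lists obtained from both observations. Then $E\|(\theta-\theta_0)_{A^c}\|^2\lesssim\varepsilon_D^2$. The same argument applies with center zero to the difference of the two third copies, which has law $N(\theta-\theta_0,6I_d)$.
\end{proof}

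\subsection{Low-degree lower bound}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\rho=\varepsilon_D^2/4$, and suppose the supremum is less than $\rho^2/9$. Then $3(f-E_0f)/\rho$ has null mean zero and null variance at most one. Its mean is at least one at every $\theta\in\Theta$ with energy $\rho$. Lemma \ref{lem:cert} gives $\varepsilon_D^2\le\rho$, a contradiction.
\end{proof}

\subsection{Block tests}
\begin{proof}[Proof of Theorem \ref{thm:blocks}]
\textbf{Upper bound.} Let $\B$ have $N$ blocks and finite width. Define the convex polynomials
\begin{equation}\label{eq:PB}
P_B(y)=N^{-1/2}\left(\frac{\|y_B\|^2}{3k\sqrt{|B|}}\right)^k,\qquad B\in\B .
\end{equation}
By Lemma \ref{lem:power} and $2k(|B|+2k)\le9k^2|B|$, the coefficient vector of each $P_B$ has norm at most $N^{-1/2}$. So that of $N^{-1/2}\sum_BP_B$ has norm at most one. By (\ref{eq:scale}), this polynomial exceeds one at every $\theta\in\Theta$ with $\|\theta\|^2>3kN^{1/k}\omega(\B)^2$. Now apply (H1).

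\textbf{Lower bound.} Let $P$ be the certificate of Lemma \ref{lem:cert} with $\rho=2\varepsilon_D^2$, and write $z=\theta^2$. Identify each multi-index with a nondecreasing word $\mathsf w=i_1\cdots i_t$. Then
\[
P(\theta)=\sum_{\mathsf w}c(\mathsf w)\,z_{i_1}\cdots z_{i_t},\qquad c\ge0,\qquad\sum_{\mathsf w}c(\mathsf w)^2\le1 .
\]
Set $c=0$ on all other words, including the empty one. Let $\gamma(\mathsf w)^2$ be the sum of $c^2$ over all words beginning with $\mathsf w$, including $\mathsf w$ itself. For each word of length less than $k$ with $\gamma(\mathsf w)>0$, define the vector $h_{\mathsf w}=(\gamma(\mathsf wi)/\gamma(\mathsf w))_{i\in[d]}$. It is nonnegative and has norm at most one. There are at most $(d+1)^{k-1}$ such words.

We claim that if $\langle h_{\mathsf w},z\rangle\le1/2$ for all of them, then $P(\theta)\le1$. Define $S(\mathsf w)=c(\mathsf w)+\sum_iz_iS(\mathsf wi)$, with $S=0$ on words longer than $k$, so that $S(\emptyset)=P(\theta)$. Downward induction on the length gives
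\[
S(\mathsf w)\le c(\mathsf w)+2\sum_iz_i\gamma(\mathsf wi)\le c(\mathsf w)+\gamma(\mathsf w)\le2\gamma(\mathsf w).
\]
For the empty word, the middle bound reads $P(\theta)\le\gamma(\emptyset)\le1$, as claimed.

Let $\B$ contain, for each $h_{\mathsf w}$ and each $j\le d$, the indices of its $j$ largest entries, with ties broken by index. (If $P=0$, take $\B=\{[d]\}$.) Then $|\B|\le(d+1)^k$. Suppose $\theta\in\Theta$ has $\|\theta_B\|^2\le\sqrt{|B|}$ for all $B\in\B$. If $h_{(1)}\ge\dots\ge h_{(d)}$ are the entries of $h_{\mathsf w}$, summation by parts gives
\[
\langle h_{\mathsf w},z\rangle\le\sum_{j=1}^dh_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le\Big(\sum_{j=1}^d\frac1j\Big)^{1/2}\le\sqrt{\log(ed)} .
\]
The claim therefore applies to $(4\log(ed))^{-1/4}\theta\in\Theta$, whose energy must be at most $\rho$. Hence $\|\theta\|^2\le4\sqrt{\log(ed)}\,\varepsilon_D^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
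(i) The inequality $P\{\chi^2_b>b+2\sqrt{bx}+2x\}\le e^{-x}$ of \cite[Lemma 1]{LM} bounds the Type I error by $\eta/2$. The statistic $\|X_B\|^2$ has mean $|B|+\|\theta_B\|^2$ and variance $2|B|+4\|\theta_B\|^2$. By Chebyshev's inequality, the Type II error is at most $\eta/2$ as soon as some block satisfies
\begin{equation}\label{eq:scan}
\|\theta_B\|^2\ge C_\eta\Big(\sqrt{|B|\log(eN)}+\log(eN)\Big).
\end{equation}
Now use (\ref{eq:scale}).

(ii) Take $k=\lceil\log(eN)\rceil$. By (\ref{eq:scale}), the family (\ref{eq:PB}) is a $\rho$-certificate with $\rho=3ek\bar\omega^2$. The statistical bounds follow from (\ref{eq:goal}) and the proof of Corollary \ref{cor:est}. It remains to implement a pass.

Put $\chi(J)=\prod_i\binom{2j_i}{j_i}^{1/2}$. By Lemma \ref{lem:power}, $\widetilde M(B,J)$ vanishes unless $\supp J\subset B$, and then it equals $\chi(J)$ times a function of $(B,|J|)$. For $J\in\J_i$ we have $\chi(J+je_i)=\chi(J)\chi(je_i)$, and the update (\ref{eq:update}) is homogeneous of degree one in $(G_{i-1},b_i)$. By induction, $G_i(B,J)$ has the same form as $\widetilde M(B,J)$. So $k+1$ numbers per block describe the state.

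The sums in steps (i) and (iv) of the pass then involve only sums of $\chi(J)^2$ over multi-indices of a given degree supported in the unread part of $B$. These are explicit by Lemma \ref{lem:power}. A step therefore costs $O(Nk^2)$ operations, and there are $O(d^2\log d)$ steps in all.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stars}]
The upper bound follows from Theorem \ref{thm:blocks}, since $|\B_\star|^{2/D}\lesssim_r1$.

For the lower bound, let $\theta\in\Theta$ satisfy all the star constraints. We may assume that $\theta_{u,F}$ has equal entries for each $u$ and $F$. Put $z_u=(\theta_{u,l}^2)_{l\in[m]}$ and $z(T)=\sum_{u\supset T}z_u$. On the band $F$, the entries of $z(T)$ are at most $(p^{r-|T|}/|F|)^{1/2}$. Hence $\|z(T)\|^2\le\beta p^{r-|T|}$.

Let $\sigma$ be a uniform permutation of $[p]$ and let $Q=\sum_u\langle z_u,z_{\sigma(u)}\rangle$. We bound the moments of $Q$ through conditional expectations, in the manner of \cite{KV}. Condition on the restriction of $\sigma$ to a set $S$ with $|S|\le r(k-1)\le p/2-r$. If $u\cap S=T$, then $\sigma(u)$ is uniform over $\binom{p-|S|}{r-|T|}\gtrsim_rp^{r-|T|}$ sets, all of which contain $\sigma(T)$. Thus
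\[
E\big(Q\mid\sigma|_S\big)\lesssim_r\sum_{T\subset S,\ |T|\le r}\frac{\langle z(T),z(\sigma(T))\rangle}{p^{r-|T|}}\lesssim_r\beta D^r .
\]
Let $\Gamma=C_r\beta D^r\ge1$ denote this bound. Expand $t-1$ of the factors of $Q^t$, and in each term condition on the values of $\sigma$ at the variables involved. This gives $EQ^t\le\Gamma\,EQ^{t-1}\le\Gamma^t$ for $t\le k$.

Let $\vartheta$ and $\vartheta'$ be independent uniform relabelings of $\Gamma^{-1/4}\theta$. Both lie in $\Theta$, and $\sum_i\vartheta_i^2\vartheta_i'^2$ has the law of $Q/\Gamma$. The even moments of a sum of random signs are at most those of the corresponding Gaussian sum, so (\ref{eq:kernel}) gives
\[
\|E\phi(\vartheta)\|^2=E\langle\phi(\vartheta),\phi(\vartheta')\rangle\le\sum_{t=1}^k\frac{EQ^t}{(2\Gamma)^t\,t!}\le e^{1/2}-1<1 .
\]
By (H2), no polynomial satisfies the conditions of Definition \ref{def:radius} at radius $\Gamma^{-1/4}\|\theta\|$. Therefore $\|\theta\|^2\le\sqrt\Gamma\,\varepsilon_D^2$.
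\end{proof}

\appendix

\section{Properties of the folded normal distribution}
\begin{lemma}\label{lem:folded}
Let $U\sim N(y,1)$ and $Z\sim N(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item The law of $|U|$ is a mixture of the law of $|Z|$ and another probability measure, whose weight is at most $y^2/2$.
\item There is a function $R$ of $U$ which has the law of $|Z|$ and satisfies $R\le|U|$. Moreover, $U^2\ge R^2+y^2$ whenever $R\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density of $|U|$ with respect to the law of $|Z|$ is $x\mapsto e^{-y^2/2}\cosh(xy)\ge e^{-y^2/2}$. This gives (i) with weight $1-e^{-y^2/2}$.

For (ii), let $F_t$ be the distribution function of $|t+Z|$, and put $R=F_0^{-1}(F_{|y|}(|U|))$. Define $x(t)$ for $t\ge0$ by $F_t(x(t))=F_0(R)$, so that $x(0)=R$ and $x(|y|)=|U|$. Implicit differentiation gives $x'(t)=\tanh(t\,x(t))\ge0$, whence $R\le|U|$. If $R\ge1$, then $x'(t)\ge\tanh t\ge t/\sqrt{1+t^2}$, and so $|U|-R\ge\sqrt{1+y^2}-1$. Therefore $U^2-R^2\ge(|U|-R)(|U|-R+2)\ge y^2$.
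\end{proof}

\section{Powers of a norm}
\begin{lemma}\label{lem:power}
Let $B\subset[d]$ have $b$ elements, and let $\chi(J)=\prod_i\binom{2j_i}{j_i}^{1/2}$. With sums over multi-indices supported in $B$,
\[
\|y_B\|^{2k}=k!\sum_{|J|=k}\chi(J)\phi_J(y),\qquad\sum_{|J|=t}\chi(J)^2=\frac{2^t}{t!}\prod_{j=0}^{t-1}(b+2j).
\]
In particular, the coefficient vector of $\|y_B\|^{2k}$ has squared norm at most $(2k(b+2k))^k$.
\end{lemma}
\begin{proof}
The first identity is the multinomial theorem. The second sum is the coefficient of $x^t$ in $\big(\sum_j\binom{2j}jx^j\big)^b=(1-4x)^{-b/2}$. The last statement follows from $k!\le k^k$.
\end{proof}

\end{document}
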